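\documentclass[11pt,reqno]{amsproc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[On Kirsch's voting weights]{On Kirsch's voting weights:\\ a short proof of the mean field law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the $N$ voters of a state interact according to the mean field (Curie--Weiss) model with coupling $J$. Kirsch showed that the expected margin of their vote is asymptotic to $\sqrt{2N/(\pi(1-J))}$ if $J<1$, and to $CN$ if $J>1$, where $C=\tanh(JC)>0$. We derive both statements from one exact formula for the quotient of two neighboring probabilities. The proof uses no limit theorem of probability, no estimate of factorials and no integral transform. We also include short proofs of his results on the common belief model, and of the fact that the expected margins are the optimal council weights when states vote symmetrically and independently and ties are excluded or settled by a fair coin.
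\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A union of states is often governed by a council in which each state has one delegate. The delegate follows the majority at home and casts a block of votes. Since populations differ, one has to decide how large each block should be.

For voters who act independently, Penrose \cite{Penrose} was led to the square root of the population. Kirsch \cite{Kirsch} considered voters who influence each other. He asked that the vote of the council be close to the popular vote in mean square. For independent states with symmetric voting and no ties, the best weight of a state is then the expected margin by which its majority wins.

The real work lies in computing this margin. For the mean field model Kirsch found a phase transition: the square-root law survives, with a modified constant, if the coupling $J$ is below $1$, and the margin is proportional to the population if $J$ is above $1$. This is Theorem 5.1 of \cite{Kirsch}, and it is our main subject.\footnote{All numbers and comments concerning \cite{Kirsch} refer to its arXiv version of November 2006.} We ask: `How little is needed to prove it?'

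For $J<1$ the proof in \cite{Kirsch} applies the central limit theorem to unbounded functions such as $e^{Jx^2/2}$. This step requires a uniform integrability estimate, which is not given there. For $J>1$ the limit law of the voting result is quoted from the literature.

Several complete routes to the limit laws are known. The classical ones go through a Gaussian integral transform and Laplace's method, or through large deviations \cite{EN,Ellis}. In \cite{KirschMom} the transform is combined with the method of moments. One may also use Stirling's formula \cite{JKLM} or Stein's method \cite{BRR}. For $J>1$ there is a short argument based on entropy bounds for binomial coefficients, see \cite[Section 1.1]{DM}.

Our proof uses none of these tools. We regard the logarithm of the probability of a voting result as a function of the \emph{square} of the margin. Its difference quotients can be written down exactly, and they decrease. The limiting slope at the origin gives the constant in the square-root law, and the point where the slope changes sign gives the constant in the linear law.

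The ingredients have a history. Multiplying quotients of neighboring binomial terms is de Moivre's way to the normal curve, see \cite[Chapter VII]{Feller} and \cite[Section 2.3]{Pitman}. Recovering the constant from the total mass is equally classical. For the mean field model the quotient is the detailed balance relation of a birth and death chain, which is familiar from Glauber dynamics \cite{DLP} and from models of opinion formation \cite{Weidlich}. What we add is to sum this relation against the increments of the squared margin. The result, Lemma \ref{lem:slope}, settles both phases. We have not seen it used for this purpose.

To make the account complete we also treat the other weight theorems of \cite{Kirsch}, in Sections \ref{sec:model} and \ref{sec:cbm}. There the arguments are known or standard, and we claim no essential simplification. The mean field model is the topic of Sections \ref{sec:spin} and \ref{sec:mf}. The proofs are collected in three appendices. The last of them proves the main theorem and does not depend on the other two.

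\section{The general model}\label{sec:model}

There are $M$ states, and state $\nu$ has $N_\nu$ voters. Their votes are random variables $X_{\nu i}\in\{-1,1\}$. We put
\[
S_\nu=\sum_{i=1}^{N_\nu}X_{\nu i}
\]
and call $|S_\nu|$ the \emph{margin} in state $\nu$. As in \cite{Kirsch}, we assume that $S_\nu$ and $-S_\nu$ have the same distribution, and that $S_\nu$ and $S_\kappa$ are independent for $\nu\ne\kappa$.

The delegate of state $\nu$ votes $\xi_\nu=1$ if $S_\nu>0$ and $\xi_\nu=-1$ if $S_\nu<0$. A tie is either counted as $-1$, which is the rule in \cite{Kirsch}, or settled by an independent fair coin. We write $\tau_\nu=-\E(\xi_\nu)$. By symmetry, $\tau_\nu=\P(S_\nu=0)$ under the first rule and $\tau_\nu=0$ under the second.

Weights $w_1,\dots,w_M$ are called \emph{optimal} if they minimize
\[
\Delta(w)=\E\Big(\Big(\sum_\nu S_\nu-\sum_\nu w_\nu\xi_\nu\Big)^2\Big).
\]

\begin{theorem}\label{th:weights}
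Under the assumptions above,
\begin{equation}\label{eq:Delta}
\Delta(w)=\sum_\nu\Var|S_\nu|+\sum_\nu\big(w_\nu-\E|S_\nu|\big)^2
+\sum_{\nu\ne\kappa}\tau_\nu\tau_\kappa\,w_\nu w_\kappa .
\end{equation}
In particular, if ties cannot occur or are settled by a fair coin, the unique optimal weights are $w_\nu=\E|S_\nu|$.
\end{theorem}

\begin{remarks}
This is Theorem 2.1 of \cite{Kirsch} with two necessary corrections. The later accounts \cite{KL,Grimmett}, which take all $N_\nu$ odd, agree with it.
\begin{enumerate}
\item The weights printed in \cite{Kirsch} are $\frac12\E|S_\nu|$. They define the same voting system as $\E|S_\nu|$, but the factor $\frac12$ must be dropped to minimize $\Delta$.
\item Some condition on ties is needed. Take independent voters in three states of sizes $1,2,2$, and count a tie as $-1$. All three expected margins equal $1$, whereas \eqref{eq:Delta} is minimal at $w=(1,\frac45,\frac45)$.
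\end{enumerate}
\end{remarks}

From now on we consider one state with $N$ voters, where $N$ may be even or odd. We write
\[
S=X_1+\dots+X_N,\qquad w_N=\E|S|,
\]
and $a_N\sim b_N$ stands for $a_N/b_N\to1$ as $N\to\infty$. For independent symmetric votes we denote the expected margin by $w_N^0$. The classical square-root law
\begin{equation}\label{eq:penrose}
w_N^0\sim\sqrt{2N/\pi}
\end{equation}
will be the case of zero coupling in Theorem \ref{th:mf}.

\section{The common belief model}\label{sec:cbm}

In this model a belief $Z$ is drawn from a symmetric probability measure $\mu_N$ on $[-1,1]$. Given $Z$, the votes are independent and each has mean $Z$. The strength of the belief is measured by $\overline\mu_N=\E|Z|$.

\begin{theorem}\label{th:cbm}
In the common belief model we have, for every $N$,
\begin{equation}\label{eq:cbm}
|w_N-N\overline\mu_N|\le\sqrt N
\qquad\text{and}\qquad
|w_N-w_N^0|\le N\overline\mu_N .
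\end{equation}
Consequently:
\begin{enumerate}
\item If $\sqrt N\,\overline\mu_N\to\infty$, then $w_N\sim N\overline\mu_N$.
\item If $\sqrt N\,\overline\mu_N\to0$, then $w_N\sim\sqrt{2N/\pi}$.
\end{enumerate}
\end{theorem}

This contains Theorems 3.2 and 3.3 of \cite{Kirsch}, where the second case is stated without its constant.

\section{Voters as spins}\label{sec:spin}

A wish to agree with the other voters is modeled like the alignment of spins in a magnet. We put $n=N+1$ and define the \emph{mean field model} with real parameter $J_N$ by
\begin{equation}\label{eq:gibbs}
\P(X_1=x_1,\dots,X_N=x_N)=\mathcal Z^{-1}
\exp\Big(\frac{J_N}{2n}\,(x_1+\dots+x_N)^2\Big),
\end{equation}
where $\mathcal Z$ makes the total mass one. The denominator $n$ keeps the formulas below exact. It costs no generality, since we only assume that $J_N$ has a limit.

Indeed, the model is defined in \cite[(5.2)]{Kirsch} by the exponent $\frac{J}{N-1}\sum x_ix_j$, the sum running over pairs of distinct voters. With each pair counted once this is \eqref{eq:gibbs} for $J_N=Jn/(N-1)$. The computation in \cite[Section 9]{Kirsch} uses $J_N=Jn/N$. In both cases $J_N\to J$. If each pair is counted twice, then $J_N\to2J$, and the theorem below applies with $2J$ in place of $J$.

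\section{The mean field law}\label{sec:mf}

We can now state the main theorem, which is Theorem 5.1 of \cite{Kirsch} in any of these normalizations.

\begin{theorem}\label{th:mf}
Let the votes have the distribution \eqref{eq:gibbs}, and let $J_N\to J\in\R$.
\begin{enumerate}
\item If $J<1$, then
\[
w_N\sim\sqrt{\frac2\pi}\;\frac{\sqrt N}{\sqrt{1-J}} .
\]
\item If $J>1$, then $\tanh(JC)=C$ has exactly one positive solution $C=C(J)$, and
\[
w_N\sim C(J)\,N .
\]
\end{enumerate}
\end{theorem}

\begin{remarks}\leavevmode
\begin{enumerate}
\item For $J_N=0$ the voters are independent and we obtain \eqref{eq:penrose}. That law is a consequence of our proof and is not used in it.
\item The critical value $J=1$ is not part of Kirsch's theorem, and we do not treat it. For this case see \cite{EN,KL}.
\end{enumerate}
\end{remarks}

\section{Conclusions}\label{sec:conc}

The shortest earlier route to Theorem \ref{th:mf} that we know consists of two separate arguments. Below the threshold it takes the central limit theorem, together with an exponential moment bound for $S^2/N$. Above the threshold it takes two-sided entropy bounds for binomial coefficients, a lower bound for $\mathcal Z$, and a search for the global maxima of the resulting exponent.

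In Section \ref{sec:pr3} all of these are replaced by one telescoping sum. Beyond the series of the logarithm, we need only dominated convergence and the value of the Gaussian integral. The phase transition appears in a plain form: the function
\[
1+\frac{x^2}{3}+\frac{x^4}{5}+\cdots
\]
stays above $J$ if $J<1$ and crosses $J$ exactly once if $J>1$.

\section{Appendix 1: Proofs for Section \ref{sec:model}}\label{sec:pr1}

We follow Grimmett \cite[Proposition 3.3]{Grimmett} and keep track of ties.

\begin{proof}[Proof of Theorem \ref{th:weights}]
The variables
\[
D_\nu=S_\nu-w_\nu\xi_\nu=\xi_\nu\,(|S_\nu|-w_\nu)
\]
are pairwise independent. The first expression gives $\E(D_\nu)=\tau_\nu w_\nu$. The second gives $\E(D_\nu^2)=\Var|S_\nu|+(w_\nu-\E|S_\nu|)^2$. Expanding $\Delta=\E\big((\sum_\nu D_\nu)^2\big)$ yields \eqref{eq:Delta}. If all $\tau_\nu$ vanish, the minimizer can be read off.
\end{proof}

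\section{Appendix 2: Proofs for Section \ref{sec:cbm}}\label{sec:pr2}

The first inequality in \eqref{eq:cbm} is proved as in \cite{Kirsch}. The second comes from the standard coupling of coins with different biases.

\begin{proof}[Proof of Theorem \ref{th:cbm}]
Given $Z$, the sum $S$ has mean $NZ$ and variance $N(1-Z^2)\le N$. Hence
\[
|w_N-N\overline\mu_N|\le\E|S-NZ|\le\sqrt N .
\]

Now let $U_1,\dots,U_N$ be uniform on $[-1,1]$, independent of each other and of $Z$. We realize the votes as $X_i=\operatorname{sign}(Z-U_i)$ and compare them with the independent symmetric votes $Y_i=\operatorname{sign}(-U_i)$. Given $Z$, the event $X_i\ne Y_i$ has probability $|Z|/2$. Therefore
\[
|w_N-w_N^0|\le\sum_{i=1}^N\E|X_i-Y_i|=N\overline\mu_N .
\]
Assertion (1) follows from the first inequality, and (2) from the second together with \eqref{eq:penrose}.
\end{proof}

\section{Appendix 3: Proofs for Section \ref{sec:mf}}\label{sec:pr3}

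Recall that $n=N+1$. The sum $S$ takes the $n$ values $-N,-N+2,\dots,N$, with probabilities
\[
p(s)=p(-s)=\mathcal Z^{-1}\binom{N}{(N+s)/2}\,e^{J_Ns^2/(2n)} .
\]
For all other $s$ we put $p(s)=0$. The nonnegative values of $S$ will be called \emph{margins}.

For $0\le x<1$ let
\[
h(x)=1+\frac{x^2}{3}+\frac{x^4}{5}+\cdots,
\qquad\text{so that}\qquad
2x\,h(x)=\log\frac{1+x}{1-x}=2\artanh x .
\]
The function $h$ is continuous and increases strictly from $1$ to $\infty$.

\begin{lemma}\label{lem:slope}
For any two margins $r\le s$ there is a number $\theta$ such that
\[
\frac{p(s)}{p(r)}=\exp\Big((J_N-\theta)\,\frac{s^2-r^2}{2n}\Big)
\qquad\text{and}\qquad
h\Big(\frac rn\Big)\le\theta\le h\Big(\frac sn\Big).
\]
\end{lemma}

\begin{proof}
We may assume $r<s$. If $t-1$ and $t+1$ are margins, the binomial coefficients in $p(t+1)$ and $p(t-1)$ have the quotient $(n-t)/(n+t)$. Thus
\[
\log\frac{p(t+1)}{p(t-1)}
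=\frac{2J_Nt}{n}-\log\frac{n+t}{n-t}
=\Big(J_N-h\Big(\frac tn\Big)\Big)\,\frac{(t+1)^2-(t-1)^2}{2n}.
\]
Sum over $t=r+1,r+3,\dots,s-1$. The last factors are positive and add up to $(s^2-r^2)/(2n)$. So the claim holds with $\theta$ a weighted average of the numbers $h(t/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mf} (1)]
Let $r\in\{0,1\}$ be the smallest margin. For $x\in\R$ let $s=s_N(x)$ be the integer of the same parity as $N$ with $s-1\le x\sqrt n<s+1$, and put $f_N(x)=p(s)/p(r)$. Each $s$ belongs to an interval of the same length, so
\begin{equation}\label{eq:quot}
\frac{w_N}{\sqrt n}
=\int_\R\frac{|s_N(x)|}{\sqrt n}\,f_N(x)\,dx\ \Big/\int_\R f_N(x)\,dx .
\end{equation}

We apply Lemma \ref{lem:slope} to $r$ and $|s|$. For fixed $x$ we have $s/\sqrt n\to x$. Hence $|s|$ is a margin for large $N$, and $1\le\theta\le h(|s|/n)\to1$. This gives
\[
f_N(x)\to e^{-(1-J)x^2/2}.
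\]

For a uniform bound put $\delta=(1-J)/2$ and take $N$ so large that $J_N\le1-\delta$. Since $\theta\ge1$ and $nx^2\le2s^2+2$, the lemma gives
\[
f_N(x)\le e^{-\delta(s^2-r^2)/(2n)}\le e^{\delta}\,e^{-\delta x^2/4}.
\]
This holds for all $x$, because $f_N(x)=0$ if $|s|>N$. Moreover $|s|/\sqrt n\le|x|+1$. By dominated convergence in \eqref{eq:quot},
\[
\frac{w_N}{\sqrt n}\ \to\
\frac{\int_\R|x|\,e^{-(1-J)x^2/2}\,dx}{\int_\R e^{-(1-J)x^2/2}\,dx}
=\sqrt{\frac{2}{\pi(1-J)}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mf} (2)]
For $C>0$ the equation $\tanh(JC)=C$ means that $C<1$ and $h(C)=J$. So it has exactly one positive solution $C$.

Fix $0<\varepsilon<\min(C,1-C)$ and choose margins $r_\pm$, depending on $N$, with $r_\pm/n\to C\pm\varepsilon$. Since $h(C-\varepsilon)<J<h(C+\varepsilon)$, there is a $\delta>0$ such that for all large $N$
\[
h(r_-/n)\le J_N-\delta,\qquad h(r_+/n)\ge J_N+\delta,\qquad |r_\pm/n-C|\le2\varepsilon .
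\]

Let $s$ be a margin with $|s/n-C|\ge3\varepsilon$. If $s>Cn$, put $r=r_+$ and apply Lemma \ref{lem:slope} to the pair $r\le s$, for which $\theta\ge J_N+\delta$. If $s<Cn$, put $r=r_-$ and apply it to the pair $s\le r$, for which $\theta\le J_N-\delta$. In both cases $|s^2-r^2|\ge(s-r)^2\ge\varepsilon^2n^2$, and so
\[
p(s)\le p(r)\,e^{-\delta|s^2-r^2|/(2n)}\le e^{-\delta\varepsilon^2n/2}.
\]
As $S$ takes $n$ values and $\big||S|/n-C\big|\le1$, we conclude that
\[
\Big|\frac{w_N}{n}-C\Big|\le\E\,\Big|\frac{|S|}{n}-C\Big|
\le3\varepsilon+n\,e^{-\delta\varepsilon^2n/2}.
\]
Let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\end{document}
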